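# Constant-round distributed approximation algorithms for k-connected subgraphs with metric costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of finding a minimum cost $k$-node-connected spanning subgraph of a complete network with metric costs. Messages have $O(\log n)$ bits and the costs are polynomially bounded integers. The best previous distributed ratio, due to Nutov and Sadeh, is $2(k+1)$. We give deterministic algorithms that use $O(1)$ communication rounds, independently of $n$ and $k$, and achieve:

(i) Ratio $34$, for every $k$.

(ii) Ratio $2+O(k^{-1/6})$.

Thus, as $k$ grows, a constant number of rounds suffices to match the centralized ratio $2+(k-1)/n$ of Kortsarz and Nutov. We also identify an obstacle to going below $2$. For any fixed $k\ge 2$ and $\eta>0$, a constant-round $(2-\eta)$-approximation would give a randomized constant-round constant-ratio algorithm for Maximum Matching in the same model. The fastest such matching algorithms that we know of use $O(\log\log n)$ rounds.

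## 1 Introduction

### 1.1 Problem considered and results

A basic question in distributed network design is how much communication is needed to compute solutions as good as those of centralized algorithms. Nutov and Sadeh [19] matched the centralized primal-dual ratios for several problems. For the following problem they left a gap of order $k$. A graph with more than $k$ nodes is *$k$-connected* if it stays connected after the removal of any set of fewer than $k$ nodes.

**Metric $k$-Connected Subgraph**

*Instance:* A complete graph on a set $V$ of $n$ nodes, edge costs $c(u,v)\ge0$ that satisfy the triangle inequality, and an integer $1\le k<n$.

*Objective:* Find a minimum cost $k$-connected spanning subgraph.

We use the model of [19], now called the *congested clique*. The nodes have IDs $1,\dots,n$. In one synchronous round, every node can send a separate word of $O(\log n)$ bits to every other node. Throughout the paper the costs are integers bounded by a polynomial in $n$. Initially a node knows $k$ and the costs of its own edges, and at the end it should know which of these edges were chosen. All local computations in our algorithms take polynomial time.

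We use four communication primitives. A *2-ruling set* of a graph is an independent set that is within two hops of every node.

**Proposition 1.1** *Each of the following can be done deterministically in $O(1)$ rounds.*

*(i) Making any $O(n)$ words known to all nodes.*

*(ii) Computing a minimum spanning tree on a given subset of $V$ [18].*

*(iii) Computing a 2-ruling set of a graph on a subset of $V$, where every node knows its incident edges [10].*

*(iv) Agreeing on a string $\sigma$ of a given length $O(\log n)$ for which $\sum_v\Phi_v(\sigma)$ is at most its average over all such strings [5]. Here $\Phi_v$ is a polynomially bounded nonnegative integer function that node $v$ can evaluate.*

The algorithm of [19] takes the $k$th power of a Hamiltonian path obtained from a minimum spanning tree. It has ratio $2(k+1)$, and with Proposition 1.1(ii) it already runs in $O(1)$ rounds. Its loss of order $k$ is real. On two large groups of coincident nodes at distance $1$, it pays at least $k(k+1)/2$, while the optimum is $k$. We first remove the dependence on $k$.

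**Theorem 1.2** Metric $k$-Connected Subgraph *admits a deterministic $34$-approximation algorithm that uses $O(1)$ rounds.*

Our main result is the following.

**Theorem 1.3** Metric $k$-Connected Subgraph *admits a deterministic $(2+O(k^{-1/6}))$-approximation algorithm that uses $O(1)$ rounds.*

Both theorems hold for all $k<n$, and the hidden constants are absolute. Hence the number of messages is $O(n^2)$, as in [19]. Theorem 1.3 improves on Theorem 1.2 only for large $k$, and we do not obtain a ratio close to $2$ for small $k$.

To our knowledge, the best published centralized ratio for general $k$ is $2+(k-1)/n$ [15]. The ratio in Theorem 1.3 exceeds it by at most $O(k^{-1/6})$, and is smaller when $k=\omega(n^{6/7})$.

The next theorem shows what a constant-round algorithm with ratio below $2$ would entail. It is a reduction, not an unconditional lower bound.

**Theorem 1.4** *Fix $k\ge2$ and $0<\eta<1$. Suppose that* Metric $k$-Connected Subgraph *with costs in $\{1,2\}$ admits a $(2-\eta)$-approximation algorithm that succeeds with probability at least $2/3$ and uses $f(n)\ge1$ rounds, where $f$ is non-decreasing. Then in any graph on $V$, an $O(\eta^{-3})$-approximate maximum matching can be found with probability at least $1/2$ in $O(f(O(n)))$ rounds. The constants in the number of rounds depend on $k$ and $\eta$.*

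We prove the three theorems in Sections 2, 3, and 4. Table 1 compares the algorithms.

| Algorithm | Approximation | Rounds | Messages |
|---|---|---|---|
| Khan et al. [13] | $O(k\log n)$ | $O(\log\frac nk)$ | expected $O(nk\log\frac nk)$ |
| Nutov and Sadeh [19] | $2(k+1)$ | $O(\log\log n)$ | $O(n^2)$ |
| [19] combined with [18] | $2(k+1)$ | $O(1)$ | $O(n^2)$ |
| Kortsarz and Nutov [15] | $2+\frac{k-1}{n}$ | centralized | – |
| Theorem 1.2 | $34$ | $O(1)$ | $O(n^2)$ |
| Theorem 1.3 | $2+O(k^{-1/6})$ | $O(1)$ | $O(n^2)$ |

Table 1: Algorithms for Metric $k$-Connected Subgraph.

### 1.2 Related work

For metric costs, Khuller and Raghavachari [14] obtained ratio $2+2(k-1)/n$, which was improved in [15]. Both algorithms compute an optimal directed rooted $k$-connected subgraph, a step that we avoid. For general costs, a constant centralized ratio was recently obtained by Belgi and Nutov [2]. For edge-connectivity in general networks, Dory and Ghaffari [8] achieve ratio $O(\log k\log n)$ in $\tilde O(k(D+k\sqrt n))$ rounds, where $D$ is the diameter. Maximum Matching has a constant-ratio $O(\log\log n)$-round algorithm in the congested clique [9], and we know of no faster one.

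Several of our ingredients come from earlier work. Cheriyan and Vetta [7] obtained a constant centralized ratio for metric subset $k$-connectivity by selecting nodes with disjoint balls and joining the balls by $k$ disjoint tracks. Section 2 is in the same spirit. The selection of centers follows the use of ruling sets for facility location by Berns, Hegeman, and Pemmaraju [3], and our rule for choosing candidates is a finite form of Ekeland's variational principle. The first constant-round 2-ruling set algorithm was the randomized one of [4]. Its deterministic version [10] is stated for massively parallel computation with linear local and total memory, and runs in our model by the routing scheme of Lenzen [16].

The sum over all nodes of the largest incident edge cost, which appears in our lower bound, is the objective of min-power network design [12]. The uniformly growing budgets in Section 3 resemble the duals of Goemans and Williamson [11]. Section 4 combines node hashing for matchings [1] with a relation between $\{1,2\}$-metrics and matchings of the kind used for TSP in [6].

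## 2 Proof of Theorem 1.2

We first recall why parts (i) and (iv) of Proposition 1.1 hold. For (i), the nodes announce how many words they hold, which numbers the words consecutively. Word $j$ is sent to node $1+(j \bmod n)$, and every node then broadcasts its $O(1)$ words.

For (iv), the string is fixed $\lfloor\log_2 n\rfloor$ bits at a time. Every node $v$ sends to node $j$ the sum of $\Phi_v$ over all strings that extend the current prefix by the $j$th possible block. Node $j$ announces the total, and a block with the smallest total is chosen.

Let $K(v)$ consist of $v$ and the $k-1$ other nodes closest to $v$, with ties broken by ID. Let
$$s(v)=\sum_{u\in K(v)}c(v,u).$$
Fix an optimal solution $H^*$, of cost $\mathsf{opt}$, and let $p(v)$ be the largest cost of an edge of $H^*$ at $v$. Every node has degree at least $k$ in $H^*$, so
$$\sum_{v\in V}\big(s(v)+p(v)\big)\le 2\,\mathsf{opt}. \tag{1}$$

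Let $\varepsilon\le 1/6$ be the reciprocal of a positive integer, and put
$$r(v)=\frac{s(v)}{\varepsilon k},\qquad k'=\lceil(1-4\varepsilon)k\rceil .$$
A node $z$ is a *candidate* if $r(z)\le r(w)+c(z,w)$ for all $w\in V$. Two distinct candidates $y,z$ *conflict* if $c(y,z)\le (r(y)+r(z))/4$. Let $Z$ be a 2-ruling set of the conflict graph, and call its members *centers*. For $z\in Z$ let
$$I(z)=\{v\in K(z): c(z,v)\le r(z)/4\}.$$

**Lemma 2.1**

*(i) For every $v\in V$ there is a center $z$ with $c(v,z)\le\frac{16}{9}r(v)$ and $s(z)\le\frac{25}{9}s(v)$.*

*(ii) Distinct centers $y,z$ satisfy $s(y)+s(z)<4\varepsilon k\cdot c(y,z)$. In particular, $c(y,z)\ge1$.*

*(iii) The sets $I(z)$ are pairwise disjoint and $|I(z)|\ge k'$. Hence $|Z|\le n/k'\le 3n/k$.*

*(iv) Every center $z$ satisfies $(1-5\varepsilon)k\cdot s(z)\le\sum_{v\in I(z)}s(v)$.*

**Proof:** (i) Let $y$ minimize $r(y)+c(v,y)$. Then $r(y)+c(v,y)\le r(v)$. For every $w$ we have
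$$r(y)+c(v,y)\le r(w)+c(v,w)\le r(w)+c(v,y)+c(y,w),$$
so $y$ is a candidate. If candidates $a,b$ conflict, then $r(b)\le r(a)+(r(a)+r(b))/4$. Thus $r(b)\le\frac53r(a)$ and $c(a,b)\le\frac23r(a)$. Some center $z$ is within two hops of $y$ in the conflict graph, so $r(z)\le\frac{25}9r(y)$ and $c(y,z)\le\frac{16}9r(y)$. This gives (i).

(ii) This restates that centers do not conflict.

(iii) Disjointness also follows from the absence of conflicts. If $r(z)=0$ then $I(z)=K(z)$. Otherwise every node of $K(z)\setminus I(z)$ contributes more than $r(z)/4$ to $s(z)=\varepsilon k\,r(z)$, so there are at most $4\varepsilon k$ such nodes.

(iv) Since $z$ is a candidate, $s(v)\ge s(z)-\varepsilon k\,c(z,v)$ for all $v$. Summing over $I(z)$ gives at least $|I(z)|s(z)-\varepsilon k\,s(z)$. □

Let $T$ be a minimum spanning tree on $Z$. By [19, Proposition 4.2], $V$ has a spanning tree of cost at most $2\,\mathsf{opt}/k$. Doubling this tree and shortcutting gives
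$$c(T)\le 4\,\mathsf{opt}/k. \tag{2}$$

For $A\subseteq Z$ let $U(A)=\bigcup_{z\in A}K(z)$, and let $U=U(Z)$. Both of our algorithms start with the graph $H$ that consists of a clique on $K(z)$ for every center $z$. These cliques may overlap. By the triangle inequality, the clique on $K(z)$ costs at most $(k-1)s(z)$. By Lemma 2.1, the total cost of the cliques is at most
$$k\sum_{z\in Z}s(z)\le\frac1{1-5\varepsilon}\sum_{v\in U}s(v). \tag{3}$$

**Definition 2.1** *A nonempty set $A\subseteq Z$ is* solid *if for every set $C$ of fewer than $k$ nodes, $U(A)\setminus C$ lies in one component of $H-C$. Let $\kappa(A,B)$ be the maximum number of pairwise node-disjoint paths in $H$ from $U(A)$ to $U(B)$, where a path may be a single node.*

Every single center forms a solid set, and adding edges preserves solidity.

**Lemma 2.2** *Let $A,B$ be disjoint solid sets, let $a\in A$ and $b\in B$, and let $h\le\min\{k,\kappa(A,B)\}$. Then $A\cup B$ can be made solid by adding edges of total cost at most $(k-h+4\varepsilon k)\,c(a,b)$. These edges can be found from $H$ and the sets $K(z)$, without knowing any costs.*

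**Proof:** Take $\kappa(A,B)$ disjoint paths, shortened so that each has exactly one node in $U(A)$ and exactly one in $U(B)$. While there are fewer than $k$ paths, some $x\in K(a)$ and some $y\in K(b)$ lie on none of them. If one of $x,y$ belongs to $U(A)\cap U(B)$, take it as a new single-node path. Otherwise add the edge $xy$ and take it as a new path.

At the end, any set of fewer than $k$ nodes misses one of the paths, so $A\cup B$ is solid. We added at most $k-h$ edges, each of cost at most $c(x,a)+c(a,b)+c(b,y)$, and no node was used twice. The total is at most $(k-h)c(a,b)+s(a)+s(b)$. Now apply Lemma 2.1(ii). □

We call this operation *linking $A$ and $B$ along $ab$*.

A *fan* of a node $v\notin U$ is a set of $k$ paths from $v$ to $U$, any two of which share only $v$. If $Z$ is solid and every node outside $U$ has a fan, then $H$ is $k$-connected. Indeed, after the removal of a set $C$ of fewer than $k$ nodes, every remaining node still reaches $U\setminus C$.

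The first algorithm uses $\varepsilon=1/6$.

1. Compute $Z$ and $T$, and add the cliques.
2. For each edge $ab$ of $T$ in turn, link along $ab$ the two current solid sets that contain $a$ and $b$.
3. Join every $v\notin U$ to all of $K(z)$, where $z$ is a center that minimizes $k\,c(v,z)+s(z)$.

The result is $k$-connected. Step 1 costs at most $6\sum_{v\in U}s(v)$ by (3). Step 2 costs at most $\frac53k\,c(T)\le\frac{20}3\mathsf{opt}$ by Lemma 2.2 and (2). In Step 3, node $v$ pays at most $(6\cdot\frac{16}9+\frac{25}9)s(v)=\frac{121}9s(v)$ by Lemma 2.1(i). By (1), the total is at most $(\frac{242}9+\frac{20}3)\mathsf{opt}\le34\,\mathsf{opt}$.

For the distributed implementation, every node $v$ computes and broadcasts $s(v)$. It can then decide whether it is a candidate, and it broadcasts the answer. Each candidate now knows its conflicts, so $Z$ and $T$ are obtained by Proposition 1.1(iii) and (ii). By Lemma 2.1(iii), the tree $T$ and the sets $K(z),I(z)$ for $z\in Z$ occupy $O(n)$ words. We make them known to all nodes, and every node simulates Steps 1 and 2 locally. Step 3 takes one more round. This proves Theorem 1.2.

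## 3 Proof of Theorem 1.3

By Theorem 1.2 we may assume that $k\ge 6^6$. We use the construction of Section 2 with $\varepsilon=1/\lfloor k^{1/6}\rfloor$, and spend each term of (1) essentially once:

- The values $s(v)$ for $v\in U$ pay for the cliques, by (3).
- The values $s(v)$ for $v\notin U$ pay for the fans (Section 3.1).
- The values $p(v)$ pay for making $Z$ solid (Sections 3.2 and 3.3).

For $v\in V$, let $\bar v$ be a center closest to $v$. Put $\delta(v)=c(v,\bar v)$ and $\rho(v)=4\delta(v)/\varepsilon$. Lemma 2.1(i) gives $\delta(v)\le2r(v)$. Hence by (1) and (3),
$$\sum_{v\in V}\delta(v)\le\frac{4\,\mathsf{opt}}{\varepsilon k},\qquad \sum_{v\in V}\rho(v)\le\frac{16\,\mathsf{opt}}{\varepsilon^2k},\qquad \sum_{z\in Z}s(z)\le\frac{12\,\mathsf{opt}}k. \tag{4}$$

### 3.1 Constructing the fans

A node $v\notin U$ cannot afford $k$ edges to $K(\bar v)$. It will instead buy edges to its own nearest nodes. Each of these buys a few edges into $U$, which serve all the fans that pass through it.

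**Lemma 3.1** *In $O(1)$ rounds one can deterministically choose edges of total cost at most $\sum_{v\notin U}s(v)+O(\varepsilon)\,\mathsf{opt}$ that contain a fan of every $v\notin U$.*

**Proof:** If $v\notin U$, then $v\notin K(\bar v)$, so every node of $K(\bar v)$ is at least as close to $\bar v$ as $v$ is. Hence every edge from $v$ to $K(\bar v)$ costs at most $2\delta(v)$.

Let $q$ be the power of $2$ in $[k^{1/3},2k^{1/3})$. Let $\chi:V\to\{1,\dots,q\}$ be a uniform 3-wise independent random coloring. Such a coloring is determined by a seed of $O(\log n)$ bits, for example by a random polynomial of degree at most $2$ over a field of characteristic $2$ (see [17]). For $w\notin U$ let
$$Y(w)=\{y\in K(\bar w):\chi(y)=\chi(w)\}.$$
Every $v\notin U$ does the following.

1. It buys the edges to $K(v)\setminus\{v\}$ and to $Y(v)$.
2. It scans $K(v)\setminus\{v\}$ in a fixed order in which the nodes of $U$ come first. A scanned node $w\in U$ *occupies* itself. A scanned node $w\notin U$ occupies an unoccupied node of $Y(w)$, or *fails* if there is none. Let $\varphi_v$ be the number of failures.
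3. It buys edges to $\varphi_v+1$ unoccupied nodes of $K(\bar v)$.

The scans of different nodes $v$ are separate. Step 3 is possible since exactly $k-1-\varphi_v$ nodes are occupied.

Each scanned node $w$ that did not fail gives a path from $v$ through $w$ to the node it occupies. These paths and the edges of Step 3 end in $k$ distinct nodes of $U$. Their inner nodes are distinct and lie outside $U$, so they form a fan. The edges bought by $v$ cost at most $s(v)+\Phi_v$, where
$$\Phi_v=2\delta(v)\big(|Y(v)|+\varphi_v+1\big).$$

Clearly $\mathbb E|Y(v)|=k/q$. To bound $\mathbb E\varphi_v$, consider a node $w\notin U$ that has $j$ predecessors in the scan. A node occupies only a node of its own color. So if $w$ fails, then
$$X:=|Y(w)|-|\{\text{predecessors of }w\text{ with color }\chi(w)\}|\le0 .$$
After cancellation, $X$ is a signed sum of at most $2k$ indicators of events $\chi(x)=\chi(w)$, for distinct nodes $x\ne w$. These events are pairwise independent and have probability $1/q$ each. Thus $\mathbb EX=(k-j)/q$ and $\operatorname{Var}X\le2k/q$. By Chebyshev's inequality, $w$ fails with probability at most $2kq/(k-j)^2$. Therefore
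$$\mathbb E\varphi_v\le\int_0^\infty\min\{1,2kq/x^2\}\,dx=2\sqrt{2kq}.$$
By (4),
$$\mathbb E\sum_{v\notin U}\Phi_v=O(k^{2/3})\sum_v\delta(v)=O(k^{-1/3}/\varepsilon)\,\mathsf{opt}=O(\varepsilon)\,\mathsf{opt}.$$

After every node $w$ broadcasts $\bar w$, each $v$ can evaluate $\Phi_v$ for every seed. Proposition 1.1(iv) then finds a seed that is at least as good as the average. □

### 3.2 A lower bound

It remains to make $Z$ solid, so assume that $|Z|\ge2$.

Linking along $T$ is too expensive for this purpose. Consider many groups of $k$ coincident nodes at mutual distance $2$, and $k$ further nodes at distance $1$ from everything. Linking costs about $2k$ per group, while matching each group to the $k$ further nodes costs $k$. We therefore let nodes that are far from all centers serve as relays. A list of at most $k'$ relays per center will suffice, which is $O(n)$ words in total.

For $y,z\in Z$, let $\beta(y,z)$ be the largest edge cost on the $yz$-path in $T$, with $\beta(z,z)=0$. For $x\ge0$, let $\Pi(x)$ be the partition of $Z$ into the classes of the relation $\beta(y,z)\le x$. Since $T$ is a minimum spanning tree, centers at distance at most $x$ lie in the same part of $\Pi(x)$.

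Let $t(z)$ be the minimum of $\beta(y,z)$ over the centers $y$ whose ID is smaller than that of $z$. For the center with the smallest ID, let $t(z)$ be the largest edge cost in $T$. The definition gives the following property.

**(P)** If $\Pi(x)$ has one part, then no center has $t(z)>x$. Otherwise, $t(z)>x$ if and only if $z$ has the smallest ID in its part of $\Pi(x)$.

For $z\in Z$ and $u\in V$ let
$$\ell(z,u)=\min_{a\in Z}\ \max\{\beta(z,a),\ c(a,u),\ 3r(a)/\varepsilon\},$$
and let $a(z,u)$ be a center that attains the minimum. Say that $u$ is *eligible* for $z$ if $\rho(u)\ge t(z)$. The list $L(z)$ consists of the $k'$ eligible nodes with the smallest values $\ell(z,u)$, or of all eligible nodes if there are fewer. Define
$$m_z(x)=\begin{cases}k'-|\{u\in L(z):\ell(z,u)\le x\}|&\text{if }x<t(z),\\0&\text{otherwise,}\end{cases}\qquad m(x)=\sum_{z\in Z}m_z(x).$$
The function $m$ is non-increasing. Since the costs are integers, $t(z)\ge1$, and every eligible $u$ has $\ell(z,u)\ge\delta(u)\ge1$. Hence $m(x)=k'|Z|$ for $x<1$.

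**Lemma 3.2** $\displaystyle\int_0^\infty m(x)\,dx\le(1+2\varepsilon)\sum_{v\in V}p(v)+O\Big(\frac{\mathsf{opt}}{\varepsilon^2k}\Big).$

**Proof:** Fix $x>0$ and let $x'=(1+2\varepsilon)x$. Call a node $u$ *far* if $\delta(u)>\varepsilon x$, that is, if $\rho(u)>4x$. Call a center $a$ *wide* if $3r(a)/\varepsilon>x$. We will prove that
$$m(x')\le|\{v:p(v)>x\}|+|\{\text{far nodes}\}|+k\cdot|\{\text{wide centers}\}|. \tag{5}$$
The integral of the right side over $x$ is
$$\sum_vp(v)+\frac14\sum_v\rho(v)+\frac3{\varepsilon^2}\sum_{a\in Z}s(a),$$
so the lemma follows from (5) and (4).

Only centers with $t(z)>x'$ contribute to $m(x')$. For such a center $z$, let $B_z$ be its part in $\Pi(x')$. By (P), these parts are distinct and none of them equals $Z$. The centers $z$ for which $B_z$ contains a wide center contribute at most the last term of (5). For each of the others, define:

- $S_z$, the set of nodes $v$ that are not far and have $\bar v\in B_z$;
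- $P_z=\{v\in S_z:p(v)>x\}$;
- $F_z$, the set of far nodes within distance $(1+\varepsilon)x$ of some center in $B_z$.

The sets $P_z$ are pairwise disjoint. We claim that
$$|P_z|+|F_z|\ge k'. \tag{6}$$

Since $z$ is not wide, every $v\in I(z)$ has $\delta(v)\le c(v,z)\le\varepsilon x/12$, and thus $c(\bar v,z)\le\varepsilon x/6$. Hence $I(z)\subseteq S_z$, and (6) holds if $P_z=S_z$.

Otherwise, consider an edge $vu$ of $H^*$ with $v\in S_z\setminus P_z$. Its cost is at most $x$. If $u$ is far, then $c(\bar v,u)\le(1+\varepsilon)x$, so $u\in F_z$. If $u$ is not far, then $c(\bar v,\bar u)\le x'$, so $u\in S_z$. A center outside $B_z$ belongs to neither $S_z$ nor $F_z$. Thus $P_z\cup F_z$ separates $S_z\setminus P_z$ from this center in $H^*$. As $H^*$ is $k$-connected, (6) follows.

We now distinguish two cases.

*Case $t(z)\le4x$.* Every $u\in F_z$ is eligible for $z$. It also has $\ell(z,u)\le x'$, since no center of $B_z$ is wide. By the choice of $L(z)$ and by (6),
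$$m_z(x')\le\max\{0,k'-|F_z|\}\le|P_z|.$$

*Case $t(z)>4x$.* Here we use $m_z(x')\le k'\le|P_z|+|F_z|$. The sets $F_z$ in this case are pairwise disjoint. Indeed, a node in $F_y\cap F_z$ would give $\beta(y,z)\le2(1+\varepsilon)x\le4x$, while by (P) the centers $y,z$ lie in different parts of $\Pi(4x)$.

Summing over $z$ gives (5). □

### 3.3 Connecting the cliques

The algorithm maintains a partition of $Z$ into solid sets, called *pieces*. Each piece $A$ has a set $R(A)$ of at most $k'$ nodes, called its *relays*. A node may be a relay of many pieces. Each $u\in R(A)$ is adjacent in $H$ to its *anchor* in $A$, which is a node of $I(a)$ for some $a\in A$. Different relays of $A$ have different anchors.

Initially the pieces are the single centers, and they have no relays. The algorithm runs in phases with $\tau=\tau_0,\tau_1,\dots$, where $\tau_i=(1+\varepsilon)^i$. During a phase a relay may acquire an *owner*, which is a piece. At the start of each phase nothing is owned. When pieces are united, the union inherits the nodes they own. A phase has three steps.

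**Step 1 (merge).** While some edge $ab\in T$ with $c(a,b)\le\tau$ joins two different pieces $A$ and $B$, do the following.

- (a) If $R(A)$ contains at least $\varepsilon k$ unowned nodes, then $A$ *claims* them and becomes their owner. We record their anchors in $A$. Then do the same for $B$.
- (b) Let $g$ be the number of distinct owners of nodes in $R(A)\cup R(B)$. Link $A$ and $B$ along $ab$, and unite them.
- (c) If $g\ge2$, link and unite the new piece with each of these owners $X$ other than $A,B$. For this, take a node $u\in R(A)\cup R(B)$ owned by $X$. Link along the two centers whose sets $I(\cdot)$ contain the anchor of $u$ in $A$ or $B$ and its recorded anchor.
- (d) The new piece keeps the larger of $R(A)$ and $R(B)$, together with its anchors.

If one piece remains after Step 1, stop.

**Step 2 (drop).** Remove from the relay sets every node $u$ with $2\rho(u)\le\tau$.

**Step 3 (refill).** For each piece $A$, let $z$ be its center of smallest ID. While $k'-|R(A)|>m_z(\tau)$, take a node $u\in L(z)\setminus R(A)$ with $\ell(z,u)\le\tau$. Add an edge from $u$ to a node of $I(a(z,u))$ that is not currently an anchor in $A$, and add $u$ to $R(A)$ with this anchor.

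Edges are never removed from $H$. After Step 1, every piece is a union of parts of $\Pi(\tau)$. Hence the algorithm stops within $O(\varepsilon^{-1}\log n)$ phases, and then $Z$ is solid.

Step 3 is well defined. By (P), we have $t(z)>\tau$ there, so $u$ exists by the definition of $m_z$. The center $a=a(z,u)$ belongs to $A$ since $\beta(z,a)\le\tau$. A free anchor exists since $|R(A)|<k'\le|I(a)|$.

**Claim 3.3** *Let $u$ be a relay during phase $\tau$, with an anchor in $I(a)$. Then*
$$c(a,u)\le\min\{\tau,\rho(u)\},\qquad r(a)\le\varepsilon\tau/3,\qquad \tau<3\rho(u).$$
*Furthermore, no node is both a relay and an anchor during the same phase.*

**Proof:** The relay got this anchor in some phase $\tau'\le\tau$, for a center $z$ with $\ell(z,u)\le\tau'<t(z)\le\rho(u)$. This gives the first two bounds, and also the third if $\tau'=\tau$. If $\tau'<\tau$, then in the previous phase $u$ either survived Step 2 or was added in Step 3. In both cases $\tau<2(1+\varepsilon)\rho(u)\le3\rho(u)$.

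An anchor $v\in I(a)$ has $\rho(v)\le r(a)/\varepsilon\le\tau/3$, so it is not a relay. □

Call an iteration of Step 1 *regular* if $g\le1$, and *special* otherwise. The next claim says that in a regular iteration the relays of $A$ and $B$ reduce the cost of the link, even when $R(A)$ and $R(B)$ are disjoint.

**Claim 3.4** *In a regular iteration, let $h=\min\{|R(A)|,|R(B)|\}$. Then $\kappa(A,B)\ge h-\varepsilon k$ before the link.*

**Proof:** Assume that $h>\varepsilon k$. After (a), each of $R(A)$ and $R(B)$ has fewer than $\varepsilon k$ unowned nodes. So there is exactly one owner $X$.

We show that $\kappa(A,X)\ge h-\varepsilon k$. This is trivial if $X=A$. Otherwise every owned $u\in R(A)$ gives a path from its anchor in $A$, through $u$, to its recorded anchor in $X$.

Step 1 creates no anchors, so all these anchors come from relay sets as they were at the start of the phase. Anchors of different relays in the same set are distinct. Anchors from the sets of different pieces are distinct by Lemma 2.1(iii). By Claim 3.3, no anchor is a relay. Hence the paths are disjoint. In the same way, $\kappa(B,X)\ge h-\varepsilon k$.

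A set $C$ of fewer than $h-\varepsilon k$ nodes therefore misses a path from $U(A)$ to $U(X)$ and a path from $U(X)$ to $U(B)$. Since $X$ is solid, $H-C$ contains a path from $U(A)$ to $U(B)$. The claim follows from Menger's theorem. □

**Lemma 3.5** *The edges added by the algorithm cost at most $\sum_{v\in V}p(v)+O(\varepsilon)\,\mathsf{opt}$.*

**Proof:** Consider the nonnegative potential
$$\Psi=\tau\sum_{\text{pieces }A}\big(k'-|R(A)|\big).$$
It does not increase in Steps 1 and 3.

*Increases of the potential.* Let $\tau_{-1}=1/(1+\varepsilon)$. The initial value of $\Psi$ is
$$k'|Z|=(1+\varepsilon)\int_0^{\tau_{-1}}m(x)\,dx.$$
After Step 3 of phase $\tau_i$, we have $\sum_A(k'-|R(A)|)\le m(\tau_i)$. So passing to the next phase increases $\Psi$ by at most
$$(\tau_{i+1}-\tau_i)\,m(\tau_i)\le(1+\varepsilon)\int_{\tau_{i-1}}^{\tau_i}m(x)\,dx .$$

Now suppose that $u$ is dropped in Step 2. By Claim 3.3, every piece that has $u$ as a relay contains a center within distance $\rho(u)$ of $u$. Any two such centers are at distance at most $2\rho(u)\le\tau$, so after Step 1 they lie in the same piece. Thus $u$ is dropped from only one set, and $\Psi$ grows by $\tau<3\rho(u)$. The node $u$ never becomes a relay again, since Step 3 adds it only when $\tau<\rho(u)$.

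Consequently, all decreases of $\Psi$ sum to at most
$$\Delta=(1+\varepsilon)\int_0^\infty m(x)\,dx+3\sum_{u\in V}\rho(u).$$

*Refills.* An edge added in Step 3 costs at most $c(a,u)+r(a)/4\le(1+\varepsilon)\tau$, and it decreases $\Psi$ by $\tau$.

*Regular iterations.* By (d), such an iteration decreases $\Psi$ by $(k'-h)\tau$. By Claim 3.4, Lemma 2.2, and $k\le k'+4\varepsilon k$, its cost is at most
$$(k-h+5\varepsilon k)\,c(a,b)\le(k'-h)\tau+9\varepsilon k\,c(a,b).$$
Every edge of $T$ is handled at most once. By (2), the refills and the regular iterations together cost at most $(1+\varepsilon)\Delta+36\varepsilon\,\mathsf{opt}$.

*Special iterations.* Such an iteration makes at most $g+1\le3(g-1)$ links. By Claim 3.3, each is along two centers at distance at most $2\tau$, so it costs at most $4k\tau$.

Consider the number of pieces that own some node. It is zero at the start of a phase. It increases only at a claim, and then by at most one. A special iteration decreases it by at least $g-1$. Hence the sum of $g-1$ over the special iterations of a phase is at most the number of claims in that phase.

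Each claim takes at least $\varepsilon k$ previously unowned nodes, all of which satisfy $\tau<3\rho(u)$. So the special iterations of phase $\tau$ cost at most
$$\frac{12\tau}{\varepsilon}\,\big|\{u:\tau<3\rho(u)\}\big|.$$
The values $\tau_i<3\rho(u)$ sum to $O(\rho(u)/\varepsilon)$. By (4), all special iterations together cost
$$O(\varepsilon^{-2})\sum_u\rho(u)=O\Big(\frac{\mathsf{opt}}{\varepsilon^4k}\Big).$$

We have $1/(\varepsilon^4k)\le\varepsilon^2$ and $\sum_vp(v)\le2\,\mathsf{opt}$. The statement now follows from Lemma 3.2 and (4). □

### 3.4 The ratio and the distributed implementation

The output consists of the cliques, the edges of Lemma 3.1, and the edges of Lemma 3.5. It is $k$-connected, since $Z$ is solid and every node outside $U$ has a fan. By (3) and (1), its cost is at most
$$\frac1{1-5\varepsilon}\sum_{v\in U}s(v)+\sum_{v\notin U}s(v)+\sum_{v\in V}p(v)+O(\varepsilon)\,\mathsf{opt}\le\big(2+O(\varepsilon)\big)\,\mathsf{opt}.$$

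As in Section 2, in $O(1)$ rounds all nodes learn the values $s(v)$, the set $Z$, the tree $T$ with its costs, and the sets $K(z),I(z)$ for $z\in Z$. Every node $u$ also broadcasts $\bar u$ and $\delta(u)$.

Since $u$ knows its own edge costs, it can now compute $\ell(z,u)$ and $a(z,u)$ for every center $z$. It sends these $O(1)$ words directly to $z$, and $z$ selects $L(z)$. The lists have at most $k'|Z|\le n$ entries in total. By Proposition 1.1(i), they become known to all nodes, together with their values $\ell(z,u)$ and $a(z,u)$.

The algorithm of Section 3.3 uses no other information. Every node therefore simulates all its phases locally, breaking ties by ID. The fans are built in $O(1)$ rounds by Lemma 3.1. This proves Theorem 1.3.

## 4 Proof of Theorem 1.4

We need a $k$-regular $k$-connected bipartite graph whose edges are short in a cyclic order.

**Lemma 4.1** *Let $\mu>k\ge2$. Take nodes $x_i,y_i$ for $i\in\mathbb Z_\mu$, and join $x_i$ to $y_i,\dots,y_{i+k-1}$. The resulting graph is $k$-connected.*

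**Proof:** Remove a set $C$ of fewer than $k$ nodes. Every remaining $y_i$ has a remaining neighbor, so it suffices to show that the remaining nodes $x_i$ lie in one component.

Let $x_i$ and $x_{i+g+1}$ be cyclically consecutive among them. Call this pair *broken* if the two nodes have no remaining common neighbor. In that case $C$ contains the $k-1$ nodes
$$x_{i+1},\dots,x_{i+g},\ y_{i+g+1},\dots,y_{i+k-1},$$
and hence equals this set. Different pairs give different sets, so at most one pair is broken. The other pairs connect all the remaining $x_i$. □

Put $\gamma=\eta/8$ and $b=\lceil k/\gamma\rceil$. Given a graph $\Gamma$ with an even number $B$ of nodes, form an instance on $N=bB$ nodes by taking $b$ copies of each node. Copies of adjacent nodes are at distance $1$, and all other pairs are at distance $2$.

**Lemma 4.2** *Suppose that $\Gamma$ has a matching that misses at most $\gamma B$ nodes, and let $H$ be a $(2-\eta)$-approximate solution of this instance. Then $H$ has at most $kN$ edges. If $M$ is a maximal matching among the edges of $\Gamma$ that have a copy in $H$, then $|M|\ge\gamma B$.*

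**Proof:** Extend the given matching arbitrarily to a partition of the nodes of $\Gamma$ into pairs. Apply Lemma 4.1 with $\mu=N/2$. Give each pair a block of $b$ consecutive indices, using the copies of one of its nodes as the $x_i$ and the copies of the other as the $y_i$.

All edges at $x_i$ cost $1$, unless its pair is not in the matching or $i$ is one of the last $k-1$ indices of its block. Each exception concerns at most a $\gamma$ fraction of the indices. Hence $\mathsf{opt}\le(1+2\gamma)kN/2$, and
$$c(H)\le(2-8\gamma)(1+2\gamma)\,kN/2\le(1-2\gamma)\,kN .$$
This also bounds the number of edges of $H$.

Let $C$ be the set of copies of the nodes covered by $M$. Every edge of cost $1$ in $H$ has an end in $C$. So each edge of $H$ costs at least the number of its ends outside $C$. All degrees in $H$ are at least $k$, which gives $c(H)\ge k(N-2b|M|)$. Comparing the two bounds gives $|M|\ge\gamma B$. □

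Now let $G$ be a graph on $V$ with maximum matching size $\nu$. For every power of two $B\in[2,n]$, the nodes choose independent uniformly random *buckets* out of $B$ buckets. One random word per node, truncated to $\log_2B$ bits, serves all values of $B$.

Let $\Gamma_B$ be the graph on the buckets in which two distinct buckets are adjacent if $G$ has an edge between them. A matching in $\Gamma_B$ yields a matching of the same size in $G$.

We run the assumed algorithm on the instances of all the graphs $\Gamma_B$, and discard any output with more than $kbB$ edges. From each remaining output we extract a matching as in Lemma 4.2. We return the largest of these matchings, or a single edge of $G$ if that is better.

If $\nu<16/\gamma^3$, then a single edge suffices. Otherwise consider the value $B$ with $\gamma^2\nu/8<B\le\gamma^2\nu/4$, for which $\gamma B\ge2$. Fix a maximum matching of $G$ and a set $W$ of at least $\gamma B$ buckets. Each edge of the matching independently lands in two different buckets of $W$ with probability at least $\gamma^2/2$. Hence $\Gamma_B$ has an independent set of size at least $\gamma B$ with probability at most
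$$2^Be^{-\gamma^2\nu/2}\le2^Be^{-2B}<1/6 .$$
If it has no such set, then any maximal matching of $\Gamma_B$ satisfies the assumption of Lemma 4.2. So with probability at least $2/3-1/6=1/2$, we find a matching of size at least $\gamma B>\gamma^3\nu/8$.

It remains to count the rounds. There are fewer than $2n$ buckets over all $B$, so each node can simulate at most two buckets together with their copies. The nodes first broadcast their random words. For each bucket that contains a neighbor of $v$, the node $v$ sends one such neighbor to the simulator of that bucket. Each simulator then knows the edges of $\Gamma_B$ at its bucket, and an edge of $G$ for each of them.

One round of all the instances is simulated in $O(b^2)$ rounds. The retained outputs have $O(kbn)$ edges in total, and they are collected with the corresponding edges of $G$ by Proposition 1.1(i). The number of rounds is therefore $O(f(bn))$. This proves Theorem 1.4.
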